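# Optimal per-step cost exponent of recursive bounded-error filters for nearly time-invariant linear systems with missing measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank Kalman filters keep the estimation error bounded by propagating one vector per unstable mode. We ask whether any other recursive algorithm can do so at a lower cost. Fix a sampled linear system with $n\ge4$ states, $p$ independent outputs, nondegenerate Gaussian noise and $r'$ unstable eigenvalues, and suppose that $\rho=\min\{r',n-p\}\ge1$. Allow missing measurements and a known, arbitrarily small time variation of the system matrix. We prove that a filter whose mean square error is bounded whenever that of the Kalman filter is bounded needs $\Omega(n^{\omega(\log_n\rho)})$ operations in its most expensive step. Here $\omega(\kappa)$ is the exponent of multiplying an $n\times n$ matrix by an $n\times n^\kappa$ matrix. The filter works in exact real arithmetic with any fixed finite memory, and it may be nonlinear and randomized. For sufficiently small variations, filters of rank $\rho$ attain the bound up to a factor $n^{o(1)}$.

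## 1. Introduction

Most of the work in the Kalman filter [1] goes into its Riccati equation, which requires products of $n\times n$ matrices at every step. A long line of research therefore replaces the covariance with a matrix of low rank [2–5]. Tsuzuki and Ohki [6,7] determined when their filter, which is based on the Oja flow, has bounded errors: its rank must be at least the number $r'$ of unstable eigenvalues. Their operation count in [7] is of order $n^2r$ for rank $r$. Tranninger et al. [8] and Ohki [9] treat classes of time-varying systems by related methods.

These results concern particular filters. They leave open whether the unstable modes make the estimation problem itself expensive. Bounded error is a weak requirement, since the bound may be arbitrarily larger than the Kalman error. An ensemble method, a sketch or a recurrent network might meet it without doing anything comparable to propagating $r'$ vectors.

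The closest lower bounds that we know require accurate answers. Jiang, Peng and Weinstein [10] proved nearly quadratic bounds per update for dynamic least squares under the online matrix-vector conjecture. Computing a determinant exactly is as hard as matrix multiplication [11,12], and so is the deterministic verification of a real matrix product [13]. A filter with merely bounded errors need not compute any prescribed function of its inputs, so these reductions do not apply to it.

This paper determines the cost exponent for systems near a given time-invariant one, with missing measurements and nondegenerate noise. We consider real-arithmetic filters with fixed finite memory that have bounded errors on every uniformly detectable system of this kind. Their cost is that of their most expensive step. With $n\ge4$ and $\rho=\min\{r',n-p\}\ge1$, there are three contributions.

1. In every neighborhood of the given system, every such filter costs at least an absolute constant times the asymptotic rank of the product of an $n\times n$ and an $n\times\rho$ matrix (Theorem 2). This is the main result.
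2. In small neighborhoods, filters of rank $\rho$ match this bound up to a factor $n^{o(1)}$ (Theorem 1). They are adaptations of known filters.
3. For $\rho=n^{\kappa+o(1)}$ and small neighborhoods, cost $n^{2+o(1)}$ is possible exactly when $\kappa$ is at most the dual exponent of matrix multiplication. For $\kappa=1$, no such filter has a smaller exponent than the Kalman filter with fast matrix multiplication (Corollary 1).

Section 2 collects the known results that we use. Section 3 proves the upper and lower bounds, Section 4 gives examples, and Section 5 discusses the scope of the results.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\sigma_i$ for the $i$th largest singular value, and $\langle B,B'\rangle=\mathrm{Tr}(B^\top B')$. The Stiefel manifold is $\mathrm{St}(r,n)=\{X\in\mathbb R^{n\times r}:X^\top X=I_r\}$. The Jacobian of a map $f$ is $\partial f$, and $\mathrm{vol}$ is Lebesgue measure. The letter $K$ denotes finite constants that may change from line to line.

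## 2. Previous work

### 2.1 Kalman filter and detectability

Fix a nonsingular matrix $A_d\in\mathbb R^{n\times n}$, such as $A_d=e^{Ah}$ for a continuous-time system with sampling period $h$. Consider

$$x[k+1]=A_kx[k]+G_dw[k],\qquad y[k]=\gamma_k\,(Cx[k]+Hv[k]).\tag{1}$$

The vectors $w[k]$ and $v[k]$ are independent standard Gaussians, independent of the Gaussian initial state. The square matrices $G_d$ and $H$ are nonsingular, and $C\in\mathbb R^{p\times n}$ has rank $p\ge1$. The coefficients $A_k$ and $\gamma_k\in\{0,1\}$ are deterministic and become known at time $k$. Let $r'$ be the number of eigenvalues of $A_d$ of modulus at least one, counted with multiplicity. Throughout, we assume

$$n\ge4,\qquad \rho:=\min\{r',n-p\}\ge1.$$

A bounded pair $(F_k,D_k)$ is *uniformly detectable* if there are $K$ and $\mu\in(0,1)$ such that every solution of $x_{k+1}=F_kx_k$, started at any time $l$, satisfies

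$$|x_k|\le K\mu^{k-l}|x_l|+K\sum_{i=l}^{k-1}|D_ix_i|,\qquad k\ge l.\tag{2}$$

By iteration, it suffices to verify (2) for one window length $k-l$, with $1/2$ in place of $K\mu^{k-l}$. This is an equivalent form of the definition of Anderson and Moore.

**Proposition 1 ([14]).** *Let $(F_k,D_k)$ be bounded and uniformly detectable, and set $R_0=I$,*

$$J_k=(R_k^{-1}+D_k^\top D_k)^{-1}D_k^\top,\qquad R_{k+1}=F_k(R_k^{-1}+D_k^\top D_k)^{-1}F_k^\top+I.\tag{3}$$

*Then $R_k$ and $J_k$ are bounded, and the sequence $F_k(I-J_kD_k)$ is uniformly exponentially stable.*

For $\delta>0$, define

$$\mathcal S_\delta=\{(A_k,\gamma_k)_{k\ge0}:\ \|A_k-A_d\|\le\delta,\ (A_k,\gamma_kC)\text{ is uniformly detectable}\}.$$

Since $G_d$ and $H$ are nonsingular, these are exactly the systems within distance $\delta$ on which the Kalman filter has bounded errors.

### 2.2 Matrix multiplication

The rank of a trilinear form is the least number of products of three linear forms, one in each argument, whose sum is that form. Its border rank is at most $R$ if it is a limit of forms of rank at most $R$. Let $\langle a,b,c\rangle$ be the form $\mathrm{Tr}(ZYX)$ with $Y\in\mathbb R^{a\times b}$, $X\in\mathbb R^{b\times c}$ and $Z\in\mathbb R^{c\times a}$. Its asymptotic rank is

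$$M(a,b,c)=\lim_{k\to\infty}\big(\operatorname{rank}\langle a^k,b^k,c^k\rangle\big)^{1/k}.$$

Let $\omega(\kappa)$ be the exponent of multiplying an $n\times n$ matrix by an $n\times\lceil n^\kappa\rceil$ matrix. This function is continuous and nondecreasing. The dual exponent is $\alpha=\max\{\kappa\le1:\omega(\kappa)=2\}$.

**Proposition 2 ([12,15,16]).**

*(i) $M$ is nondecreasing in each argument, $M(aa',bb',cc')\le a'b'c'M(a,b,c)$, and $M(n,n,\rho)=n^{\omega(\log_n\rho)}$.*

*(ii) The direct sum of $k$ copies of $\langle a,b,c\rangle$ has border rank at least $kM(a,b,c)$.*

*(iii) For every $\varepsilon>0$ and all $\rho\le n$, one can multiply an $n\times n$ matrix by an $n\times\rho$ matrix, or invert a positive definite $\rho\times\rho$ matrix, in $O_\varepsilon(n^\varepsilon M(n,n,\rho))$ operations.*

Part (ii) follows from Strassen's description of the asymptotic rank as a maximum of functionals that are additive under direct sums and bounded by the border rank. The asymptotic rank is the same over $\mathbb R$ and $\mathbb C$.

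### 2.3 Definable families

A set is *definable* if it is described by a first-order formula over the reals using real constants, $+$, $\times$, $<$ and $\exp$. A map is definable if its graph is. A *definable family* is a collection of sets or maps described by one formula with finitely many real parameters. Taking derivatives, interiors or singular values produces new definable families.

**Proposition 3 ([17,18]).**

*(i) A definable set differs from its interior by a null set. A definable map on an open set is $C^2$ on a definable open subset of full measure.*

*(ii) The sets in a definable family have a uniformly bounded number of connected components.*

*(iii) From each nonempty set in a definable family, one can choose a point that depends definably on the parameters.*

## 3. Main results

### 3.1 Recursive filters and their cost

A *program of cost $L$* is a computation tree with at most $L$ operations on each path. The operations are $+,-,\times,\div,\sqrt{\ },\exp,\log$ and sign tests. Operands and outputs are inputs, earlier results or arbitrary real constants. Divisors must be nonzero, and arguments of $\sqrt{\ }$ and $\log$ must be positive. A preceding test can ensure this.

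**Definition 1.** A *filter with memory $m$ and cost $L$* is a recursion

$$z_{k+1}=\mathcal F_k(z_k,A_k,\gamma_k,y[k]),\qquad z_k\in\mathbb R^m,$$

in which each $\mathcal F_k$ is a program of cost $L$. The first $n$ entries of $z_k$ form the estimate $\tilde x_{k|k-1}$. The initial memory and the programs may be random, independently of $x[0]$ and the noises. The filter *has bounded errors on $\mathcal S_\delta$* if

$$\sup_k\mathbb E\,|x[k]-\tilde x_{k|k-1}|^2<\infty$$

for every system in $\mathcal S_\delta$. The bound may depend on the system.

The programs may depend arbitrarily on $A_d,G_d,C,H,\delta$ and $k$, so precomputation is free. The memory may be arbitrarily large in relation to $n$. The definition includes ensemble and particle filters of fixed size, moving-horizon estimators with a fixed iteration count, and recurrent networks with ReLU or sigmoid activations.

### 3.2 Low-rank filters

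We use one of two filters, depending on which term attains the minimum in $\rho$.

**Case $\rho=r'$.** This filter follows the design of [7,8], with the subspace propagated by $A_k$ itself. Choose $S=[S_u,S_s]$, with $S_u\in\mathbb R^{n\times\rho}$, such that

$$S^{-1}A_dS=\mathrm{diag}(A_u,A_s),\qquad \|A_s\|\le\mu_1<\mu_2\le\sigma_\rho(A_u),\qquad\mu_1<1.$$

Let $W_u$ and $W_s$ be the corresponding block rows of $S^{-1}$.

- **Step 1:** Start from $U_0=S_u$, $R_0=I_\rho$ and $\tilde x_{0|-1}=0$.
- **Step 2:** Compute $F_k=W_uA_kU_k$, $D_k=\gamma_kCU_k$ and $U_{k+1}=A_kU_kF_k^{-1}$.
- **Step 3:** Compute $J_k$ and $R_{k+1}$ from (3).
- **Step 4:** Set $\tilde x_{k+1|k}=A_k\big(\tilde x_{k|k-1}+U_kJ_k(y[k]-\gamma_kC\tilde x_{k|k-1})\big)$.

**Case $\rho=n-p<r'$.** This is a reduced-order observer of Luenberger type [19]. Let $W\in\mathrm{St}(\rho,n)$ span $\ker C$, and put $C^+=C^\top(CC^\top)^{-1}$. Let $k_0<k_1<\cdots$ be the times with $\gamma_k=1$, and let $\Phi_j$ be the transition matrix from $k_j$ to $k_{j+1}$.

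- **Step 1:** Propagate the estimate by $A_k$ at every step. At time $k_0$, first correct it with the gain $C^+$.
- **Step 2:** From time $k_j$, propagate $W$ by the matrices $A_k$ to obtain $\Phi_jW$.
- **Step 3:** At time $k_{j+1}$, compute $F_j=W^\top\Phi_jW$ and $D_j=C\Phi_jW$, and apply (3).
- **Step 4:** Correct the estimate at time $k_{j+1}$ with the gain $C^++WF_jJ_j$.

**Theorem 1.** *For sufficiently small $\delta>0$, the above filter has bounded errors on $\mathcal S_\delta$. Its memory is $O(n\rho)$, and its cost is $O_\varepsilon(n^\varepsilon M(n,n,\rho))$ for every $\varepsilon>0$.*

*Proof.* Each step uses a bounded number of the operations in Proposition 2(iii), because $F_k^{-1}=(F_k^\top F_k)^{-1}F_k^\top$. It remains to bound the errors.

Suppose that $\rho=r'$. Take $\delta$ so small that $\|S^{-1}(A_k-A_d)S\|\le\delta'$, where $4\delta'<\min\{\mu_2-\mu_1,1-\mu_1\}$. If $U_k=S_u+S_s\Lambda_k$ with $\|\Lambda_k\|\le1$, then

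$$\sigma_\rho(F_k)\ge\mu_2-2\delta',\qquad\|W_sA_kU_k\|\le\mu_1+2\delta'.$$

By induction, $U_k$ has this form for all $k$. The bases $[U_k,S_s]$ and their inverses are therefore bounded.

Since $A_kU_k=U_{k+1}F_k$, the pair $(F_k,D_k)$ inherits (2). In these bases, the error transition matrix $A_k(I-U_kJ_k\gamma_kC)$ is block upper triangular, with diagonal blocks

$$F_k(I-J_kD_k)\quad\text{and}\quad(W_s-\Lambda_{k+1}W_u)A_kS_s.$$

The first is uniformly exponentially stable by Proposition 1. The second has norm at most $\mu_1+2\delta'<1$. Hence the error obeys a uniformly exponentially stable recursion driven by noise with bounded second moments.

Suppose next that $\rho=n-p<r'$. By (2), the transition matrix from $l$ to $k$ has norm at most $K\mu^{k-l}$ when no measurement occurs strictly between these times. Thus the $\Phi_j$ are bounded, and it suffices to bound the error just after the corrections. That error is $W\zeta_j-C^+Hv[k_j]$, where

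$$\zeta_{j+1}=F_j(I-J_jD_j)\zeta_j+(\text{noise with bounded second moments}).$$

To apply Proposition 1, consider a solution of $\zeta_{i+1}=F_i\zeta_i$. It satisfies

$$W\zeta_{i+1}=\Phi_iW\zeta_i-C^+D_i\zeta_i.$$

Let $x_{i+1}=\Phi_ix_i$ with $x_j=W\zeta_j$. For $j\le i\le j+\tau$, both $|x_i-W\zeta_i|$ and $|Cx_i|$ are at most $K_\tau\sum_{l=j}^{i-1}|D_l\zeta_l|$. For large fixed $\tau$, inequality (2) gives

$$|\zeta_{j+\tau}|\le\tfrac12|\zeta_j|+K\sum_{l=j}^{j+\tau-1}|D_l\zeta_l|.$$

Thus $(F_j,D_j)$ is uniformly detectable, and the errors are bounded. ∎

### 3.3 What a short computation can retain

We now prepare the lower bound. We show that a cheap program cannot retain enough information about a long sum of matrix products to predict its action on a vector supplied later. Section 3.4 builds systems in which this loss is amplified repeatedly.

Put

$$q=\lfloor n/4\rfloor,\qquad s=\min\{\rho,q\},\qquad t=\lceil s/2\rceil.$$

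In this subsection and the next, fix $m$ and $L$ with

$$60L<M(q,q,t).\tag{4}$$

Let $d_0=2(s^2+m)$, and fix $T$ so large that

$$(T-3d_0)\,M(q,q,t)>60TL.\tag{5}$$

Let $\theta$ list the entries of matrices $X_i\in\mathbb R^{q\times s}$, $Y_i\in\mathbb R^{q\times q}$ and $Z_i\in\mathbb R^{s\times q}$, for $i=1,\dots,T$. It ranges over the cube $\Theta=(0,1)^{n_\theta}$. Define

$$\Gamma(\theta)=\sum_{i=1}^TZ_iY_iX_i\in\mathbb R^{s\times s}.$$

A *summary* is a map $\varphi:\Theta\to\mathbb R^m$ computed by a program of cost $10TL$ whose inputs are affine functions of $\theta$. There are finitely many tree shapes, each with finitely many real coefficients. Hence the summaries form a definable family. All constants below are uniform over this family. This matters because the summary formed by a filter changes with time and with its previous memory.

The first lemma adapts the Taylor expansion arguments of [11,20].

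**Lemma 1.** *Let $\varphi$ be a summary. Near almost every $\theta$, it is analytic. At such a point, for every $\ell\in\mathbb R^m$, the cubic Taylor term of $\ell^\top\varphi$ is a sum of $10TL$ products of three linear forms.*

*Proof.* By Proposition 3(i), the program follows a single path near almost every $\theta$. Work with formal power series at such a point. We build an ideal modulo which every result is affine, adding at most one generator per operation. Each generator will be a product of two linear forms.

Suppose that the operands are $a+f$ and $b+g$ modulo the current ideal, with $a,b$ constant and $f,g$ linear. Changing an operand by an element of the ideal changes the result by an element of the ideal. Sums and differences need no new generator. For a product, add $fg$. For an analytic function of $a+f$, add $f^2$. For a quotient, put $f'=f-ag/b$ and add $f'g$, since

$$\frac{a+f}{b+g}=\frac ab+\frac{f'}b-\frac{f'g}{b(b+g)}.$$

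The cubic part of an element of the final ideal is a sum of the generators multiplied by linear forms. ∎

Let $\mathcal T=\sum_{i=1}^T\mathrm{Tr}(Z_i'Y_iX_i')$, where $X_i'\in\mathbb R^{q\times t}$ and $Z_i'\in\mathbb R^{t\times q}$. This is the direct sum of $T$ copies of $\langle q,q,t\rangle$, which we also regard as a cubic form. The next proof degenerates subspaces, as in the border substitution method [21].

**Lemma 2.** *There is $\varepsilon_0>0$ with the following property. If $\mathcal V$ is a subspace of codimension at most $d_0$ and $Q$ is a sum of $10TL$ products of three linear forms, then $|\mathcal T(u)-Q(u)|>\varepsilon_0|u|^3$ for some $u\in\mathcal V$.*

*Proof.* Otherwise there are $\mathcal V_j$ and $Q_j$ for which the error on the unit sphere of $\mathcal V_j$ tends to zero. Along a subsequence, the orthogonal projectors $\Pi_j$ onto $\mathcal V_j$ converge to the projector $\Pi$ onto a subspace $\mathcal V$ of codimension at most $d_0$. Then $Q_j\circ\Pi_j\to\mathcal T\circ\Pi$.

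Intersect $\mathcal V$ with the spaces of the $X'$, $Y$ and $Z'$ variables. This gives three subspaces, each of codimension at most $d_0$ in its own space. The trilinear part of a product of three linear forms has rank at most six. Therefore, the restriction of $\mathcal T$ to these three subspaces has border rank at most $60TL$.

The set of triples of subspaces with this property is closed. It is also invariant under the scalings

$$(X_i',Y_i,Z_i')\mapsto(\varepsilon^iX_i',\ \varepsilon^iY_i,\ \varepsilon^{-2i}Z_i'),$$

which preserve $\mathcal T$. As $\varepsilon\to0$, each scaled subspace converges to a direct sum of subspaces of the $T$ blocks. This is seen by choosing a basis in echelon form with respect to the powers of $\varepsilon$.

Each limit has codimension at most $d_0$, so it contains all but at most $d_0$ of its blocks entirely. It follows that $T-3d_0$ copies of $\langle q,q,t\rangle$ have border rank at most $60TL$. This contradicts (5) and Proposition 2(ii). ∎

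We also need two estimates of a type familiar in tame geometry [22].

**Lemma 3.** *Fix $\varepsilon>0$, a definable family of functions $g:\Theta\to\mathbb R$, and a definable family of sets $E\subset\Theta$.*

*(i) There is $K$ such that, for every $g$ and $\beta>0$, the following holds outside a set of volume at most $\varepsilon$: if $|g(\theta)|\le\beta$, then all first and second partial derivatives of $g$ at $\theta$ have modulus at most $K\beta$.*

*(ii) There is $\tau>0$ such that, for every $E$, the points $\theta\in E$ with $\theta+[-\tau,\tau]^{n_\theta}\not\subset E$ have total volume at most $\varepsilon$.*

*Proof.* (i) Restrict to the open set on which $g$ is $C^2$. On a line parallel to the $i$th axis, the set where $\partial_ig\ne0$ consists of at most $\nu$ intervals, with $\nu$ uniform by Proposition 3(ii). On each interval $g$ is monotone. The integral of $|\partial_ig|$ over the part of the line where $|g|\le\beta$ is thus at most $2\nu\beta$. Fubini's theorem gives

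$$\mathrm{vol}\{|g|\le\beta,\ |\partial_ig|>K_1\beta\}\le2\nu/K_1.$$

Choose $K_1$ large. Then apply the same argument to the family of functions $\partial_ig$, with $K_1\beta$ in place of $\beta$.

(ii) Put $E_0=E$ and $E_i=\{\theta:\theta+[-\tau,\tau]e_i\subset E_{i-1}\}$. These sets form a definable family, with $\tau$ as a further parameter. Every coordinate line meets $E_{i-1}$ in at most $\nu$ intervals, so $\mathrm{vol}(E_{i-1}\setminus E_i)\le2\nu\tau$. Sum over $i$ and take $\tau$ small. ∎

For a summary $\varphi$, let $\Pi_\varphi(\theta)$ be the orthogonal projector onto $\ker\partial\varphi(\theta)$, at points near which $\varphi$ is $C^2$. For $a\in\mathbb R^s$, set

$$\mathcal G(\varphi,a,\beta)=\big\{\theta:\ \sigma_t\big(\partial(\Gamma a)(\theta)\,\Pi_\varphi(\theta)\big)\ge\beta\big\}.$$

On this set, $\Gamma(\theta)a$ can move in $t$ independent directions while the summary stays fixed to first order.

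**Lemma 4.** *There is $\beta>0$ such that, for every summary $\varphi$ and all $a_1,\dots,a_t\in\mathbb R^s$ with $\sigma_t([a_1,\dots,a_t])\ge1$, some index $i$ satisfies $\mathrm{vol}\,\mathcal G(\varphi,a_i,\beta)\ge1/(2t)$.*

*Proof.* Suppose that the conclusion fails for some $\beta,\varphi,a_1,\dots,a_t$. We bound $\beta$ below by a positive uniform constant. Let $E$ be the set of points near which $\varphi$ is $C^2$ and which lie in none of the $t$ sets. Then $\mathrm{vol}\,E\ge1/2$.

Let $\theta\in E$. For each $i$, there is a subspace of $\mathbb R^s$ of dimension $s-t+1\ge t$ whose unit vectors $b$ satisfy $|b^\top\partial(\Gamma a_i)\Pi_\varphi|\le\beta$. Choose successively one unit vector $b_i$ from each subspace, so that $b_1,\dots,b_t$ are orthonormal. Then $B=\sum_ib_ia_i^\top$ satisfies $\sigma_t(B)\ge1$.

The row vector $\langle B,\partial\Gamma\rangle(I-\Pi_\varphi)$ belongs to the row space of $\partial\varphi$. Hence, for some $\ell\in\mathbb R^m$,

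$$g:=\langle B,\partial\Gamma(\theta)\rangle-\ell^\top\partial\varphi(\theta)\quad\text{satisfies}\quad|g|\le t\beta.$$

By Proposition 3(iii), a pair $(B,\ell)$ with $\sigma_t(B)\ge1$ and $|g|\le t\beta$ can be chosen definably in $\theta$ and in all parameters, including $\beta$. Put $g=0$ outside $E$. By Proposition 3(i) and Lemma 3(i), there is an interior point $\theta$ of $E$ with three properties:

- Lemma 1 applies at $\theta$.
- The pair $(B,\ell)$ is $C^2$ near $\theta$.
- The second derivatives of $g$ at $\theta$ are bounded by $K\beta$, with $K$ uniform.

Let $\mathcal V$ be the kernel of the Jacobian of $(\Gamma,\varphi,B,\ell)$ at this point. Its codimension is at most $d_0$. For $u\in\mathcal V$, differentiate $\tau\mapsto g(\theta+\tau u)u$ twice at zero. Every term in which $B$ or $\ell$ is differentiated contains a first derivative of $\Gamma,\varphi,B$ or $\ell$ along $u$, and so vanishes.

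Since $\Gamma$ is a homogeneous cubic, the second derivative equals $6(\langle B,\Gamma(u)\rangle-Q(u))$. Here $B$ and $\ell$ are frozen at $\theta$, and $Q$ is the cubic Taylor term of $\ell^\top\varphi$. Therefore

$$|\langle B,\Gamma(u)\rangle-Q(u)|\le K\beta|u|^3,\qquad u\in\mathcal V.\tag{6}$$

Because $\sigma_t(B)\ge1$, there are contractions $P\in\mathbb R^{s\times t}$ and $P'\in\mathbb R^{t\times s}$ with $P'B^\top P=I_t$. The substitution $X_i=X_i'P'$, $Z_i=PZ_i'$ is a contraction and turns $\langle B,\Gamma\rangle$ into $\mathcal T$. The preimage of $\mathcal V$ has codimension at most $d_0$. Lemmas 1 and 2, applied to (6), give $K\beta>\varepsilon_0$. Thus $\beta=\varepsilon_0/K$ has the required property. ∎

The next lemma passes from derivatives to distances. The vector $a$ is not assumed to be bounded.

**Lemma 5.** *For all $\beta,\varepsilon>0$ there is $\beta'>0$ with the following property. Let $\varphi$ be a summary and $a\in\mathbb R^s$. For $z\in\mathbb R^m$, let $\mathcal H_z$ be the affine hull of $t$ points of $\mathbb R^s$ that are Borel functions of $z$. Then*

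$$\mathrm{vol}\big\{\theta\in\mathcal G(\varphi,a,\beta):\ \mathrm{dist}(\Gamma(\theta)a,\mathcal H_{\varphi(\theta)})\le\beta'\big\}\le\varepsilon.\tag{7}$$

*Proof.* Choose a column set $\mathcal I$ of $\partial\varphi$ and a row set of the same size. Let $\mathcal U$ be the interior of the set where $\varphi$ is $C^2$, $\partial\varphi$ has rank $|\mathcal I|$, and the chosen minor has the largest modulus among the minors of its size. These finitely many sets cover $\Theta$ up to a null set.

For $l\notin\mathcal I$, let $\chi_l$ be the vector field on $\mathcal U$ that lies in $\ker\partial\varphi$, has $l$th coordinate one, and has all other coordinates outside $\mathcal I$ equal to zero. It is $C^1$, and its entries have modulus at most one by Cramer's rule. Every $u\in\ker\partial\varphi$ equals $\sum_{l\notin\mathcal I}u_l\chi_l$.

Put $f=\Gamma a$. Let $g_{z,i}(\theta)$ be the $i$th coordinate of the difference between $f(\theta)$ and its orthogonal projection onto $\mathcal H_z$. Since $\dim\mathcal H_z<t$, at each point of $\mathcal G(\varphi,a,\beta)$ there is a unit vector $u\in\ker\partial\varphi$ such that $\partial f\,u$ is orthogonal to $\mathcal H_z$ and has norm at least $\beta$. Up to a null set, the set in (7) is therefore covered by the sets

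$$E=\Big\{\theta\in\mathcal U:\ |g_{z,i}(\theta)|\le\beta',\ \ |\partial g_{z,i}(\theta)\chi_l(\theta)|\ge\frac{\beta}{sn_\theta}\ \text{ at }z=\varphi(\theta)\Big\},$$

indexed by $\mathcal U,l,i$. Their number is uniformly bounded, so it suffices to make each one uniformly small.

A trajectory of $\chi_l$ lies in a joint level set, within $\mathcal U$, of $\varphi$ and the coordinates outside $\mathcal I\cup\{l\}$. By the constant rank theorem, this level set is a one-dimensional manifold tangent to $\chi_l$. On it, $z$ is constant, so $g_{z,i}$ is a fixed polynomial of degree at most three.

By Proposition 3(ii), the part of the level set where $\partial g_{z,i}\chi_l\ne0$ has at most $\nu$ components, with $\nu$ uniform. Each is an arc of a trajectory on which $g_{z,i}$ is monotone. Consequently, every trajectory spends time at most $2\nu sn_\theta\beta'/\beta$ in $E$.

Fix $\varepsilon'>0$. Lemma 3(i), applied to the entries of $\chi_l$ extended by zero, gives a uniform $K$ such that $\mathcal U'=\{\theta\in\mathcal U:|\operatorname{div}\chi_l|<K\}$ omits volume at most $\varepsilon'$ from $\mathcal U$. Lemma 3(ii) then gives a uniform $\tau>0$ such that

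$$E'=\{\theta\in E:\theta+[-\tau,\tau]^{n_\theta}\subset\mathcal U'\}$$

omits volume at most $2\varepsilon'$ from $E$.

Started in $E'$, the flow $\psi_{\tau'}$ of $\chi_l$ stays in $\mathcal U'$ for $0\le\tau'\le\tau$. It is injective, and its Jacobian determinant is at least $e^{-K\tau}$. By Fubini's theorem and the bound on the time spent in $E$,

$$\tau e^{-K\tau}\,\mathrm{vol}\,E'\le\int_0^\tau\mathrm{vol}\,\psi_{\tau'}(E')\,d\tau'\le\frac{2\nu sn_\theta\beta'}{\beta}.$$

Choose first $\varepsilon'$ and then $\beta'$ small enough. ∎

Call a tuple $(a_0,\dots,a_t)$ of points in $\mathbb R^s$ *$\Delta$-spread* if each point has distance at least $\Delta$ from the affine hull of the others. Equivalently,

$$\Big|\sum_lc_la_l\Big|\ge\Delta\max_l|c_l|\qquad\text{whenever }\sum_lc_l=0.\tag{8}$$

For a summary $\varphi$, define *$\varphi$-copies* $\theta^0,\dots,\theta^t$ as follows. Draw $\theta$ uniformly from $\Theta$, and then draw the $\theta^l$ independently from its conditional distribution given $\varphi(\theta)$. Each copy is uniform on $\Theta$, and almost surely all copies have the same summary.

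**Proposition 4.** *There are $c_1,\beta_1>0$ with the following property. For every summary $\varphi$, every $\Delta>0$ and every $\Delta$-spread tuple $(a_0,\dots,a_t)$, there is an index $i$ such that, for $\varphi$-copies $\theta^l$, the tuple*

$$\big(\Gamma(\theta^0)a_i,\dots,\Gamma(\theta^t)a_i\big)$$

*is $\beta_1\Delta$-spread with probability at least $c_1$.*

*Proof.* We first find $t$ of the points such that $|\sum c_la_l|\ge\frac\Delta4\|c\|_\infty$ for every $c$ supported on their indices.

Suppose that there are none. Take a violating vector $c$ with $\|c\|_\infty=|c_i|=1$, and a violating vector $c'$ with $\|c'\|_\infty=1$ and $c_i'=0$. Some combination $\lambda c+\lambda'c'$ with $\max\{|\lambda|,|\lambda'|\}=1$ has coordinate sum zero. Its maximum norm is at least $\max\{|\lambda|,|\lambda'|-|\lambda|\}\ge1/2$. The corresponding combination of the $a_l$ has norm less than $\Delta/2$, contradicting (8).

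By scaling, we may assume that $\Delta=4\sqrt t$. The selected points then satisfy the hypothesis of Lemma 4, which supplies $i$ and a set $\mathcal G=\mathcal G(\varphi,a_i,\beta)$. By Jensen's inequality, all copies lie in $\mathcal G$ with probability at least $(2t)^{-t-1}=:2c_1$.

Apply Lemma 5 with $\varepsilon=c_1/(t+1)$. For fixed $l$, the other copies can be generated as Borel functions of $\varphi(\theta^l)$ and an independent random seed. Condition on that seed. With probability at most $\varepsilon$, the copy $\theta^l$ lies in $\mathcal G$ and $\Gamma(\theta^l)a_i$ is within $\beta'$ of the affine hull of the other $t$ points. A union bound over $l$ proves the claim with $\beta_1=\beta'/(4\sqrt t)$. ∎

### 3.4 Lower bound for recursive filters

Fix $\delta>0$. We now place $\Gamma$ inside systems that are within $\delta$ of $A_d$.

Choose a nonsingular $\bar A$ with $\|\bar A-A_d\|<\delta$ such that $(C,\bar A)$ is observable and at least $r'$ eigenvalues have modulus greater than one. It suffices to multiply $A_d$ by a number slightly above one and then perturb it generically.

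Let $\mathcal O$ have block rows $C,C\bar A,\dots,C\bar A^{j_0-1}$, where $j_0$ is the least positive integer for which its rank is at least $s$. This rank is at most $n-s$. Indeed, if $j_0=1$, it equals $p\le n-s$. Otherwise $p<s$, and the rank is less than $2s\le n-s$.

Since $2s+2q\le n$, we can choose $P_a,P_b\in\mathrm{St}(s,n)$ and $P_c,P_d\in\mathrm{St}(q,n)$ with mutually orthogonal ranges and

$$\operatorname{range}P_a\subset\operatorname{range}\mathcal O^\top,\qquad\mathcal OP_b=0.\tag{9}$$

Denote the corresponding blocks of coordinates by $a,b,c,d$. For $\eta>0$, consider the following ten linear updates, read row by row:

$$\begin{array}{lllll}
c\mathrel{+}=\eta X_ia,&d\mathrel{+}=\eta Y_ic,&c\mathrel{-}=\eta X_ia,&d\mathrel{-}=\eta Y_ic,&b\mathrel{+}=\eta Z_id,\\
d\mathrel{+}=\eta Y_ic,&c\mathrel{+}=\eta X_ia,&d\mathrel{-}=\eta Y_ic,&c\mathrel{-}=\eta X_ia,&b\mathrel{-}=\eta Z_id.
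\end{array}$$

This is the commutator construction of Ben-Or and Cleve [23]. Updates 1–4 add $\eta^2Y_iX_ia$ to $d$, and updates 6–9 subtract it. The total effect is to add $\eta^3Z_iY_iX_ia$ to $b$ and to leave everything else unchanged.

Running through $i=1,\dots,T$ gives matrices $I+\eta E_k(\theta)$, $0\le k<10T$, with $E_k$ linear in $\theta$. Their ordered product is $I+\eta^3P_b\Gamma(\theta)P_a^\top$.

Our systems consist of periods of length $N\ge10T+j_0+2$. Each period has its own parameter $\theta\in\Theta$ and three phases.

- **Phase 1:** For $10T$ steps there are no measurements. At step $k$ of the period, the system matrix is $\bar A^{k+1-10T}(I+\eta E_k(\theta))\bar A^{10T-k}$.
- **Phase 2:** For $j_0$ steps the measurements arrive, and the system matrix is $\bar A$.
- **Phase 3:** In the remaining steps there are no measurements. The first matrix is $\bar A^{j_0+1}\Omega_1\bar A^{-j_0}$, the last is $\bar A^{-10T}\Omega_2\bar A^{10T+1}$, and the others are $\bar A$.

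Fix $\eta>0$ and an open neighborhood $\mathcal N$ of $I$, consisting of nonsingular matrices, so that all system matrices are within $\delta$ of $A_d$ whenever $\Omega_1,\Omega_2\in\mathcal N$. Neither choice depends on $N$. The matrices $\Omega_1,\Omega_2$ are the same in every period.

Let $\xi$ be $\bar A^{10T}$ times the state at the start of a period. Let $x'$ be the state after Phase 1, and let $\xi^+$ be the value of $\xi$ for the next period. Then

$$x'=\xi+\eta^3P_b\Gamma(\theta)P_a^\top\xi+\zeta,\qquad\xi^+=\Psi x'+\zeta',\qquad\Psi:=\Omega_2\bar A^N\Omega_1.\tag{10}$$

By (9), the stacked measurements of Phase 2 are

$$\mathcal O\xi+\mathcal O\zeta+\zeta''.\tag{11}$$

Here $\zeta$ is the noise accumulated in Phase 1. The pair $(\zeta',\zeta'')$ comes from the noises of Phases 2 and 3. It is independent of $\zeta$ and does not depend on $\theta$.

**Lemma 6.** *For every $\lambda>0$, one can choose $N$ and $\Omega_1,\Omega_2\in\mathcal N$ so that $\sigma_s(P_a^\top\Psi P_b)\ge\lambda$ and every sequence of parameters gives a system in $\mathcal S_\delta$.*

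*Proof.* The spectral subspace of $\bar A$ for the closed unit disc has dimension at most $n-s$. Choose $\Omega_1$ so that the range of $\Omega_1P_b$ meets it only at zero. Then $\sigma_s(\bar A^N\Omega_1P_b)\to\infty$ as $N\to\infty$.

For $U\in\mathrm{St}(s,n)$, the determinant of $P_a^\top\Omega U$ is a nonzero polynomial in $\Omega$. Thus $\sup_{\Omega\in\mathcal N}\sigma_s(P_a^\top\Omega U)$ is positive. It is lower semicontinuous in $U$, so it has a positive minimum.

Apply this to an orthonormal basis of the range of $\bar A^N\Omega_1P_b$. For large $N$, we obtain $\Omega_2$ with $\sigma_s(P_a^\top\Psi P_b)>\lambda$. As $\Omega_2$ varies, $\Psi$ ranges over an open set. A further small perturbation therefore makes $(\mathcal O,\Psi)$ observable.

Consider a noise-free trajectory, and let $\xi_0,\xi_1,\dots$ belong to consecutive periods. By (9) and (10),

$$|\xi_{i+1}-\Psi\xi_i|\le K|\mathcal O\xi_i|,$$

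uniformly in the parameters. Observability gives $|\xi_0|\le K\sum_{i<n}|\mathcal O\xi_i|$, and by (11) the right side involves only outputs. Every window of length $(n+1)N$ contains $n$ full periods. Hence the state at its end is bounded by a constant times the sum of the output norms in it, which proves (2). ∎

**Theorem 2.** *Under the assumptions of Section 2.1, let $\delta>0$ be arbitrary. Every filter in the sense of Definition 1 that has bounded errors on $\mathcal S_\delta$ has cost*

$$L\ \ge\ \frac{M(n,n,\rho)}{41160}\ =\ \frac{n^{\omega(\log_n\rho)}}{41160},$$

*whatever its finite memory $m$. This remains true if bounded errors are required only for the systems in $\mathcal S_\delta$ with periodic $\gamma_k$.*

*Proof.* We have $n\le7q$ and $\rho\le14t$, so $M(n,n,\rho)\le686\,M(q,q,t)$. A filter that violates the claimed bound therefore satisfies (4). We show that it has unbounded errors on one of the systems constructed above.

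*Choice of constants.* For each $\theta$, the noise $\zeta$ is a centered Gaussian with covariance between $G_dG_d^\top$ and $KI$. Here $K$ is independent of $\theta$ and $N$. Its density is thus at least $c_0$ times the uniform density on the unit ball, for some $c_0>0$ independent of $\theta$ and $N$. Choose $\lambda$ such that

$$\frac{c_0c_1}{t+1}\,(\eta^3\beta_1\lambda)^2\ge2,\tag{12}$$

and then choose $N,\Omega_1,\Omega_2$ by Lemma 6.

*Growth of the averaged error.* Let the parameters of the periods be independent and uniform on $\Theta$. Consider a deterministic filter started at the beginning of a period, with memory $z$ and true state $\bar A^{-10T}\xi$. Let $V_j(z,\xi)\in[0,\infty]$ be its mean square error $j$ periods later, averaged over the noises and the parameters.

We claim that there is $c_2>0$ such that

$$\sum_{l=0}^tV_j(z,\xi_l)\ge c_2\,2^j\Delta^2\quad\text{whenever }(P_a^\top\xi_l)_{l=0}^t\text{ is }\Delta\text{-spread}.\tag{13}$$

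The claim is for every $z$ and every deterministic filter with memory $m$ and cost $L$.

For $j=0$, the estimate is the same for all $l$. The sum is at least $\frac12|\bar A^{-10T}(\xi_0-\xi_1)|^2$, so we can take $c_2=\frac12\|\bar A^{10T}\|^{-2}$.

Assume (13) for $j$, and fix a filter, a memory $z$ and a tuple as in (13). During Phase 1 the measurements are zero and the system matrices are affine in $\theta$. The memory at the end of this phase is therefore a summary $\varphi(\theta)$. Apply Proposition 4 to $\varphi$ and the points $a_l=P_a^\top\xi_l$, obtaining an index $i$.

Let $z^+$ be the memory at the end of the period, and let $V_j^+$ refer to the filter shifted by one period. The density bound gives

$$V_{j+1}(z,\xi_i)\ge c_0\,\mathbb E\,V_j^+(z^+,\xi^+),\tag{14}$$

where $\zeta$ on the right is uniform on the unit ball and independent of $\theta$.

Run this period $t+1$ times from $(z,\xi_i)$. Use $\varphi$-copies $\theta^0,\dots,\theta^t$, the same $\zeta$, and the same noises in Phases 2 and 3. All runs have the same memory after Phase 1. They then receive the same coefficients and, by (11), the same measurements. Hence they end with the same memory $z^+$. By (10), their final states satisfy

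$$P_a^\top\xi_l^+=\eta^3(P_a^\top\Psi P_b)\,\Gamma(\theta^l)a_i+(\text{a vector independent of }l).$$

By Proposition 4 and (8), this tuple is $\eta^3\lambda\beta_1\Delta$-spread with probability at least $c_1$. Each run has the distribution used in (14). Therefore

$$V_{j+1}(z,\xi_i)\ge\frac{c_0}{t+1}\,\mathbb E\sum_{l=0}^tV_j^+(z^+,\xi_l^+)\ge\frac{c_0c_1}{t+1}\,c_22^j(\eta^3\lambda\beta_1\Delta)^2\ge c_22^{j+1}\Delta^2,$$

where the last step uses (12). This proves (13).

*A single system with unbounded errors.* Return to the given, possibly randomized, filter. Fix arbitrary parameters for the first $j'\ge1$ periods, and put $k=j'N$. The noise $w[k-1]$ is independent of $x[k-1]$, of $z_k$ and of the randomness of the filter. Condition on these three.

Since $P_a^\top\bar A^{10T}G_d$ has rank $s\ge t$, using $t+1$ independent copies of $w[k-1]$ produces a $1$-spread tuple $(P_a^\top\xi_l)$ with some probability $c_3>0$. This probability does not depend on the conditioning, because (8) is invariant under translations. By (13), the mean square error at time $(j'+j)N$, averaged over the next $j$ parameters, is at least

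$$\frac{c_2c_3}{t+1}\,2^j.$$

Consequently, every nonempty finite sequence of parameters has a deterministic finite extension at whose end the mean square error exceeds any prescribed number. Extend successively so that it exceeds $1,2,3,\dots$. Later parameters do not affect earlier errors. The resulting system has unbounded errors and periodic $\gamma_k$, and it belongs to $\mathcal S_\delta$ by Lemma 6. ∎

Theorems 1 and 2, together with the continuity of $\omega(\cdot)$, determine the exponent.

**Corollary 1.** *Consider a sequence of systems as in Section 2.1 with $n\to\infty$ and $\rho=n^{\kappa+o(1)}$. For each system, take $\delta>0$ small enough for Theorem 1. The least cost of a filter with bounded errors on $\mathcal S_\delta$ is $n^{\omega(\kappa)+o(1)}$. In particular, it is $n^{2+o(1)}$ if and only if $\kappa\le\alpha$.*

**Table 1.** Cost per step in the setting of Corollary 1.

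| Filter | Classical matrix products | Fast matrix products |
|---|---|---|
| Kalman filter | $O(n^3)$ | at most $n^{\omega(1)+o(1)}$ |
| Rank-$\rho$ filter (Theorem 1) | $O(n^2\rho)$ | at most $n^{\omega(\kappa)+o(1)}$ |
| Any filter with bounded errors (Theorem 2) | at least $n^{\omega(\kappa)-o(1)}$ | at least $n^{\omega(\kappa)-o(1)}$ |

## 4. Examples

### 4.1 Many and few unstable modes

The second simulation in [7] has $n=100$, $p=40$ and $r'=49$. For systems that keep these proportions as $n$ grows, $\kappa=1$. In the setting of Corollary 1, replacing optimal estimation by bounded-error estimation then saves at most a factor $n^{o(1)}$ over the Kalman filter with fast matrix products. The same holds for a single sensor whenever a fixed fraction of the modes is unstable.

Recent preprints give $\omega(1)\le9/4$ [24] and $\alpha\ge1/2$ [25,26]. By the latter bound, $\sqrt n$ unstable modes can be handled at cost $n^{2+o(1)}$. The bound $\alpha\le1/2$ has also been claimed, as reported in the introduction of [27]. We have not checked that claim. If it holds, Corollary 1 places the threshold for nearly quadratic filtering exactly at $\kappa=1/2$. None of our proofs uses these preprints.

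### 4.2 Role of the two kinds of time variation

Suppose that no measurements are missing and $(C,A_d)$ is detectable. For small $\delta$, a constant stabilizing gain for $A_d$ remains stabilizing, so cost $O(n^2)$ suffices.

Suppose instead that $A_k=A_d$ and $p=1$, with missing measurements. The real Jordan form of $A_d$ has $O(n)$ nonzero entries. In these coordinates the Kalman filter itself costs $O(n^2)$ per step.

Thus, for a detectable system with one sensor, each kind of time variation alone permits quadratic cost for every $r'$. When both are present, Theorem 2 applies for every $\delta>0$.

## 5. Conclusion

For nearly time-invariant systems with missing measurements and nondegenerate noise, the optimal per-step cost of recursive bounded-error filtering has the exponent of multiplying an $n\times n$ matrix by an $n\times\min\{r',n-p\}$ matrix. The number of unstable modes, which is a rank threshold for one filter in [7], therefore also governs the cost of nonlinear and randomized filters. The product $A_kU_k$ that propagates the subspace cannot be replaced by any computation with a smaller exponent.

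The lower bound concerns the most expensive step of a real-arithmetic filter with fixed finite memory. It makes no claim about average cost, growing memory, bit complexity, or filters designed for a prescribed maximal gap between measurements. The gaps used in the proof depend on the system, $\delta$, $m$ and $L$, and we give no explicit bound on their length. The theorem is unconditional, but it exceeds $n^2$ by a power of $n$ only where $\omega(\kappa)>2$. A quantitative relation between cost, memory, gap length and error size remains to be found.

## References

1. R. E. Kalman, A new approach to linear filtering and prediction problems, *J. Basic Eng.* 82, 1960.
2. M. Verlaan and A. W. Heemink, Tidal flow forecasting using reduced rank square root filters, *Stoch. Hydrol. Hydraul.* 11, 1997.
3. S. Bonnabel and R. Sepulchre, The geometry of low-rank Kalman filters, arXiv:1203.4049.
4. J. Schmidt, P. Hennig, J. Nick and F. Tronarp, The rank-reduced Kalman filter: Approximate dynamical-low-rank filtering in high dimensions, arXiv:2306.07774.
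5. F. Nobile and T. Trigo Trindade, Dynamical low-rank approximations for Kalman filtering, arXiv:2509.11210.
6. D. Tsuzuki and K. Ohki, Low-rank approximated Kalman-Bucy filters using Oja's principal component flow for linear time-invariant systems, *IEEE Control Syst. Lett.* 8, 2024.
7. D. Tsuzuki and K. Ohki, Low-rank approximated Kalman filter using Oja's principal component flow for discrete-time linear systems, arXiv:2407.05675.
8. M. Tranninger, R. Seeber, M. Steinberger, M. Horn and C. Pötzsche, Detectability conditions and state estimation for linear time-varying and nonlinear systems, *SIAM J. Control Optim.* 60, 2022.
9. K. Ohki, On the Oja-flow-based low-rank approximation of Kalman-Bucy filters for linear time-varying systems, arXiv:2607.29034.
10. S. Jiang, B. Peng and O. Weinstein, The complexity of dynamic least-squares regression, arXiv:2201.00228.
11. W. Baur and V. Strassen, The complexity of partial derivatives, *Theoret. Comput. Sci.* 22, 1983.
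12. P. Bürgisser, M. Clausen and M. A. Shokrollahi, *Algebraic Complexity Theory*, Springer, 1997.
13. X. Chen, Deterministic verification and computation of real matrix products have the same arithmetic exponent, arXiv:2611.34814.
14. B. D. O. Anderson and J. B. Moore, Detectability and stabilizability of time-varying discrete-time linear systems, *SIAM J. Control Optim.* 19, 1981.
15. A. Schönhage, Partial and total matrix multiplication, *SIAM J. Comput.* 10, 1981.
16. V. Strassen, The asymptotic spectrum of tensors, *J. Reine Angew. Math.* 384, 1988.
17. A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, *J. Amer. Math. Soc.* 9, 1996.
18. L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.
19. D. G. Luenberger, Observing the state of a linear system, *IEEE Trans. Mil. Electron.* 8, 1964.
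20. V. Strassen, Vermeidung von Divisionen, *J. Reine Angew. Math.* 264, 1973.
21. J. M. Landsberg and M. Michałek, A $2n^2-\log_2(n)-1$ lower bound for the border rank of matrix multiplication, *Int. Math. Res. Not.*, 2018.
22. Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Springer, 2004.
23. M. Ben-Or and R. Cleve, Computing algebraic formulas using a constant number of registers, *SIAM J. Comput.* 21, 1992.
24. OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint, github.com/openai/math, 2026.
25. P. Uznański, Rectangular matrix multiplication from polynomial products, arXiv:2610.10494.
26. A. Amanov, M. van den Berg and J. Zuiddam, Multiplying matrices via polynomials: exposition and barriers, arXiv:2610.30054.
27. Rectangular $k$-wise matrix multiplication, triangle listing, and unified fine-grained refutations, arXiv:2612.27091.
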